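# A Monotone Boosted DC Algorithm for Nonsmooth Functions with Polylogarithmic Dependence on the Convexification Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding $\frac{\rho}{2}\|\cdot\|^2$ to both components of a difference of convex (DC) function does not change the objective, but the DC algorithm then needs a number of iterations proportional to $\rho$. We ask whether the improved boosted DC algorithm (IBDCA) of Li, Qi and Zeng can recover this loss when the first component is non-smooth. With backtracking, with exact line search, or with the longest admissible step, it cannot. We give another step rule that obeys both acceptance tests of IBDCA and reaches an approximately critical point of a Lipschitz objective in $O(\log^r\rho)$ iterations. The exponent $r$ is explicit, and it is attained by a polyhedral function except possibly at isolated parameter values. A variant meets the usual stopping criterion in $O(\log^{r+7}\rho)$ iterations. No monotone step rule has a dimension-free bound independent of $\rho$.

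## 1 Introduction

This work concerns the difference of convex (DC) problem
$$\min_{x\in\mathbb R^m}\phi(x):=g(x)-h(x),\tag{1}$$
where $g$ and $h$ are convex, $h$ is smooth and $g$ may be non-smooth.

The standard method for (1) is the DC algorithm (DCA) [2, 3]. Its analysis usually assumes strongly convex components, which one arranges by adding $\frac\rho2\|\cdot\|^2$ to both. From a point $x^k$, DCA then computes
$$y^k=\arg\min_x\Big\{g(x)-\langle\nabla h(x^k),x\rangle+\frac\rho2\|x-x^k\|^2\Big\},\qquad d^k=y^k-x^k.\tag{2}$$
The step $d^k$ has length $O(1/\rho)$, so the number of iterations grows linearly with $\rho$.

The boosted DC algorithm [4, 5] follows (2) with a line search along $d^k$, a direction used earlier in [6]. For non-smooth $g$, this direction can ascend at $y^k$. Ferreira, Santos and Souza [7] respond by letting $\phi$ increase. The improved boosted DC algorithm (IBDCA) of Li, Qi and Zeng [1] remains monotone. It sets $x^{k+1}=x^k+\lambda_kd^k$, where $\lambda_k\ge1$ satisfies
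$$\phi(x^k+\lambda_kd^k)\le\phi(x^k)-\alpha\lambda_k\|d^k\|^2,\tag{3}$$
$$\phi(x^k+\lambda_kd^k)\le\phi(y^k),\tag{4}$$
and it falls back on $\lambda_k=1$ when the search fails.

The descent estimates in [1] and [7, Theorem 4.10] give $\rho\|d^k\|\le\varepsilon$ within $O(\rho/\varepsilon^2)$ iterations, the same order as for DCA. For smooth components, [8] proves that boosting gains a constant factor, and [9] identifies limits of boosting under a quadratic acceptance test. We know of no bound for monotone boosting with non-smooth $g$ that is sublinear in $\rho$.

The question of this paper is **whether the line search of IBDCA can undo a large $\rho$**. For smooth $g$ one expects so, because $\rho d^k$ approaches $-\nabla\phi(x^k)$ and the search restores the scale. For non-smooth $g$ the corresponding limit is steepest descent, which can jam at a kink [10].

The answer depends on the step rule. Three natural rules need $\Omega(\rho)$ iterations. We propose a rule that refuses short boosts and otherwise goes almost to the far side of the current sublevel set. Let $\phi$ be $M$-Lipschitz, let $\varepsilon$ be the criticality tolerance, and let $\sigma<\varepsilon^2/M^2$ be the line search parameter. The rule needs $O(\log^r\rho)$ iterations, where
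$$r=\min\{m-1,\lfloor Q\rfloor\},\qquad Q=\frac{M^2-\varepsilon^2}{\varepsilon^2-\sigma M^2}.\tag{5}$$
This order is exact whenever $Q$ is not an integer. For small $\varepsilon$, the worst case is thus $\Theta(\log\rho)$ in the plane, $\Theta(\log^2\rho)$ in $\mathbb R^3$, and so on. If $\sigma>\varepsilon^2/M^2$, it is again linear in $\rho$.

The closest earlier analysis is that of Asl and Overton [11], who study the gradient method on $a|x_1|+\sum_{i\ge2}x_i$. For that family they find the same threshold on the Armijo parameter, and they show that below it the longest Armijo steps grow geometrically. Our proof treats general objectives, where steps can collapse repeatedly. The exponent $r$ measures how deeply such collapses can be nested. The two-sided test we use is Goldstein's [12], but with both constants small. Methods that combine several subgradients, such as [14], reach the same kind of critical point without a parameter $\rho$; our concern is what a search along $d^k$ alone can do.

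Section 2 gives the notation and assumptions. Section 3 presents the step rule and shows why simpler ones fail. Section 4 proves the upper and lower bounds. Section 5 treats the usual stopping criterion, and Section 6 concludes.

## 2 Preliminaries

We write $\mathbb B(x,\delta)$ for the closed Euclidean ball, $\operatorname{co}$ for the convex hull and $\dim$ for affine dimension.

### 2.1 Basic concepts and results

Under the assumptions below, the Clarke subdifferential of $\phi$ is $\partial\phi=\partial g-\nabla h$. It is upper semicontinuous and has nonempty compact convex values [16].

**Definition 1** ([13]). Let $\partial_\delta\phi(x)=\operatorname{co}\bigcup_{z\in\mathbb B(x,\delta)}\partial\phi(z)$. The point $x$ is *$(\delta,\varepsilon)$-critical* if $\operatorname{dist}(0,\partial_\delta\phi(x))\le\varepsilon$. For a run of an algorithm, $N$ denotes the first $k$ for which $x^k$ is $(\delta,\varepsilon)$-critical.

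If $\phi$ is convex and $M$-Lipschitz, such a point satisfies $\phi(x)-\phi(z)\le\varepsilon\|x-z\|+2M\delta$ for all $z$.

We will use the classical bound on families of mutually obtuse vectors.

**Proposition 1** (see [15]). *If $q$ vectors in an $n$-dimensional Euclidean space have squared norms at most $a$ and pairwise inner products at most $-b<0$, then $q-1\le\min\{n,a/b\}$.*

The bound $a/b$ follows by expanding the squared norm of their sum.

### 2.2 Assumptions

**Assumption 1.** The functions $g,h:\mathbb R^m\to\mathbb R$ are convex, and $\nabla h$ is $L$-Lipschitz, with $L>0$.

**Assumption 2.** The function $\phi$ is $M$-Lipschitz, and $\phi(x^0)-\inf\phi\le\Delta$.

**Remark 1.** We do not assume that $\phi$ is convex. The Cauchy denoising model of [1] satisfies both assumptions: total variation and $t\mapsto\log(1+t^2)$ are nonnegative and Lipschitz, and the latter has a bounded second derivative.

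Dividing $g$, $h$ and $\rho$ by $M$ leaves (2) unchanged, so **from now on $M=1$**. We fix $\delta>0$ and $0<\varepsilon<1$, and let $\rho$ grow.

## 3 Long-Step Boosted DC Algorithm

### 3.1 Long-step IBDCA

Put
$$p^k=-\rho d^k,\qquad t_k=\sum_{i<k}\lambda_i,\qquad \theta_k(\lambda)=\frac{\phi(x^k)-\phi(x^k+\lambda d^k)}{\rho\lambda\|d^k\|^2}.$$
We call $t_k$ the *clock*; a plain DCA step advances it by one. With $\alpha=\sigma_0\rho$, test (3) reads $\theta_k(\lambda_k)\ge\sigma_0$.

**Algorithm 1 (Long-step IBDCA).**

1. Fix $0<\sigma_0\le\sigma<1$ and an integer $K\ge3$. Choose $x^0$, and set $k=0$ and the counter $c_0=1$.
2. Compute $y^k$ and $d^k$ by (2). Stop if $d^k=0$.
3. Take a cap $\bar\lambda_k\in[1,+\infty]$ and put $\Lambda=Kc_k$. Call the iteration *boosted* if $\Lambda\le\bar\lambda_k$ and
$$\phi(x^k+\Lambda d^k)\le\phi(x^k)-\sigma_0\rho\Lambda\|d^k\|^2\le\phi(y^k).\tag{6}$$
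4. If it is boosted, set $c_{k+1}=1$ and choose a finite $\lambda_k\in[\Lambda,\bar\lambda_k]$ such that
$$\theta_k(\lambda_k)\ge\sigma_0,\quad\text{and either}\quad\theta_k(\lambda_k)\le\sigma\ \text{ or }\ \lambda_k=\bar\lambda_k.\tag{7}$$
Otherwise set $\lambda_k=1$ and $c_{k+1}=c_k+1$.
5. Set $x^{k+1}=x^k+\lambda_kd^k$, increase $k$ by one and return to step 2.

Thus the trial step grows after each failure. The upper bound in (7) makes a boosted step end only slightly below the level where it began.

Except in Examples 3.1 and 3.2, the parameters are chosen as follows. We require $\sigma<\varepsilon^2$ and define $Q$ and $r$ by (5). We fix $\eta>0$ so small that $\gamma:=\sqrt{\varepsilon^2-\eta}$ satisfies
$$\gamma^2-\sigma-6\eta>0,\qquad\frac{1-\gamma^2}{\gamma^2-\sigma-6\eta}<\lfloor Q\rfloor+1.\tag{8}$$
Finally, we take $K\ge\max\{1/\eta,\,1/(\sigma_0\gamma)\}$. None of these choices involves $\rho$.

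### 3.2 Basic properties of long-step IBDCA

**Proposition 2.** *For every $k$, the following hold.*

1. *$\|p^k\|\le1$ and $\operatorname{dist}(p^k,\partial\phi(y^k))\le L/\rho$.*
2. *For all $z\in\mathbb R^m$,*
$$\phi(z)\ge\phi(y^k)+\langle p^k,z-y^k\rangle-\frac L2\|z-x^k\|^2.\tag{9}$$
3. *$\|p^k\|^2\le\rho\big(\phi(x^k)-\phi(y^k)\big)\le\|p^k\|$.*

*Proof.* Optimality in (2) gives $p^k+\nabla h(x^k)\in\partial g(y^k)$. Take $s\in\partial\phi(x^k)$. Monotonicity of $\partial g$ gives $\langle p^k-s,-p^k\rangle\ge0$, so $\|p^k\|\le\|s\|\le1$. Also $p^k+\nabla h(x^k)-\nabla h(y^k)\in\partial\phi(y^k)$, which proves the first assertion.

For the second, subtract the inequalities
$$g(z)\ge g(y^k)+\langle p^k+\nabla h(x^k),z-y^k\rangle,$$
$$h(z)\le h(y^k)+\langle\nabla h(x^k),z-y^k\rangle+\tfrac L2\|z-x^k\|^2.$$
The latter combines the descent lemma and the gradient inequality for $h$ at $x^k$. The third assertion follows from (9) at $z=x^k$ and the Lipschitz property. ∎

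**Proposition 3.** *Algorithm 1 is well defined, and its steps satisfy (3) and (4) with $\alpha=\sigma_0\rho$. If $\|p^i\|\ge\gamma$ for all $i<k$, then*
$$t_k\le\rho\Delta/(\sigma_0\gamma^2).\tag{10}$$

*Proof.* At a boosted iteration, $\theta_k$ is continuous and $\theta_k(\Lambda)\ge\sigma_0$. Since $\phi$ is bounded below, $\limsup_{\lambda\to\infty}\theta_k(\lambda)\le0$. Hence a step satisfying (7) exists. It satisfies (3), and then (4) follows from $\lambda_k\ge\Lambda$ and the second inequality in (6). A unit step satisfies both tests by Proposition 2. Summing (3) gives (10). ∎

**Remark 2.** Algorithm 1 is therefore IBDCA with a particular choice of trial steps, and it keeps the bound $O(\rho/\varepsilon^2)$. When $\|p^k\|\ge\gamma$, the function $\theta_k$ is $(2/\gamma)$-Lipschitz in $\ln\lambda$, and it is below $\sigma_0$ for $\lambda>\rho\Delta/(\sigma_0\gamma^2)$. If $\sigma_0<\sigma$, doubling and bisection thus find $\lambda_k$ with $O(\log\rho)$ evaluations of $\phi$.

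The next result shows that the wait for a boost is bounded independently of $\rho$. Put
$$\zeta=(1-\sigma)^2\gamma^4/9,\qquad J=(K+1)^{\lceil1/\zeta\rceil}.$$

**Proposition 4.** *Let $\rho\ge2LJ/\zeta$. Suppose that $\|p^i\|\ge\gamma$ and $\bar\lambda_i\ge J$ for all $i<e$. Then $c_k\le J$ for all $k\le e$.*

*Proof.* Otherwise there is a run of $J$ consecutive unboosted iterations before $e$, with counters $1,\dots,J$. Let $k$ belong to this run and satisfy $(K+1)c_k\le J$. With $\Lambda=Kc_k$, the indices $k<i<k+\Lambda$ also belong to the run. Let $\bar p$ and $S$ be the means of $p^i$ and $\|p^i\|^2$ over these indices. The point $z=x^{k+\Lambda}$ satisfies
$$z=y^k-\frac{\Lambda-1}{\rho}\bar p,\qquad\phi(z)\le\phi(y^k)-\frac{\Lambda-1}{\rho}S,\qquad\|z-x^k\|\le\frac\Lambda\rho.$$
Hence (9) gives $\langle p^k,\bar p\rangle\ge S-L\Lambda/\rho\ge S-\zeta/2$. Since $\|\bar p\|^2\le S$, we obtain
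$$\|p^k-\bar p\|^2\le\|p^k\|^2-S+\zeta.$$

Suppose that $S\ge\|p^k\|^2-\zeta$. Then $S-\|p^k-\bar p\|\ge\|p^k\|^2-3\sqrt\zeta\ge\sigma\|p^k\|^2$, and so
$$\phi(x^k+\Lambda d^k)\le\phi(z)+\frac{\Lambda-1}\rho\|p^k-\bar p\|\le\phi(x^k)-\frac{\sigma\Lambda}{\rho}\|p^k\|^2.$$
This gives the first inequality in (6). The second follows from Proposition 2(3) and $\sigma_0K\gamma\ge1$. Thus iteration $k$ is boosted, a contradiction.

Consequently some $i$ in the run has $\|p^i\|^2<\|p^k\|^2-\zeta$ and $c_i\le(K+1)c_k$. Starting from the counter $1$, we can apply this argument $\lceil1/\zeta\rceil$ times. The result is a negative squared norm, which is impossible. ∎

We close this section with the failure of simpler rules. If $\lambda_k\le\bar\lambda$, then $\phi(x)=\max\{x_1,-2\delta\}$ and $x^0=0$ already give $N\ge\delta\rho/\bar\lambda$. The next two examples show that removing the cap is not enough. In both, $h=0$ and $\phi=\max\{\psi,\psi(x^0)-2\delta\}$. Until the objective has fallen by $\delta$, we have $\phi=\psi$ near $\mathbb B(x^k,\delta)$.

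**Example 3.1** (Backtracking and the longest admissible step). Let $\alpha=\sigma\rho$ with any $\sigma\in\,]0,1[$. Fix $\lambda>2$, put $s=\max\{\sigma,1/\lambda\}$, and take a function from the family in [11]:
$$\psi(u,v)=\sqrt{1-s}\,|v|-\sqrt s\,u,\qquad x^0=\Big(0,\frac{\lambda\sqrt{1-s}}{2\rho}\Big).$$
Here $p^0=(-\sqrt s,\sqrt{1-s})$ and $\phi(x^0)-\phi(y^0)=1/\rho$. A step $\lambda'\ge\lambda$ lowers $\psi$ by
$$\big(s\lambda-(1-2s)(\lambda'-\lambda)\big)/\rho.$$
So $\lambda$ passes both tests. Every $\lambda'>\lambda$ fails (3) if $s=\sigma$, and fails (4) if $s=1/\lambda$. The step $\lambda$ reverses the sign of $v$, and the situation repeats. The longest admissible step therefore gives $N\ge\delta\rho/\lambda$ when $\varepsilon^2<s$ and $\rho$ is large.

For backtracking with factor $\beta$ from $\bar\lambda>2$, choose $\lambda$ to be the trial value in $]2,2/\beta]$. Then $N\ge\beta\delta\rho/2$ whenever $\varepsilon^2<\beta/2$, however $\bar\lambda$ and $\alpha<\rho$ depend on $\rho$.

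Finally, if $K\ge1/\sigma_0$ and $\lambda=K$, this sequence is also a run of Algorithm 1. Hence that algorithm can need $\Omega(\rho)$ iterations as soon as $\sigma>\varepsilon^2$.

**Example 3.2** (Exact line search). Let
$$\psi(u,v,w)=\frac{\max\{|v|,\,5|v|-w\}-2u}{\sqrt{30}},\qquad x^0=\frac{(0,2,8)}{\sqrt{30}\,\rho}.$$
Then $d^0=(2,-1,0)/(\sqrt{30}\rho)$. Along this direction, $\psi$ is a positive multiple of $\max\{|2-\lambda|,5|2-\lambda|-8\}-4\lambda$, whose unique minimizer is $\lambda=4$. This step reverses $v$ and preserves $w$, so the situation repeats. Every subgradient of $\psi$ has first coordinate $-2/\sqrt{30}$. Hence $N=\Omega(\rho)$ for $\varepsilon<2/\sqrt{30}$.

## 4 Iteration Complexity

In this section we prove the polylogarithmic bound and then show that its exponent is exact. The main tool is a counting principle for sequences in which each vector is obtuse to the weighted sums just before it.

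**Proposition 5.** *Let $E,W\ge1$, $\kappa>0$ and $0<\eta\le1$. Let $t_0<\dots<t_e$ satisfy $\lambda_i:=t_{i+1}-t_i\ge1$ and $t_e-t_0\le W$. Let $w_0,\dots,w_e$ have norms at most one and satisfy*
$$\Big\langle w_k,\sum_{i=j}^{k-1}\lambda_iw_i\Big\rangle\le-\kappa(t_k-t_j)\qquad\text{whenever }t_k-t_j\ge E.\tag{11}$$
*Suppose that no list of $n+2$ vectors in $\operatorname{co}\{w_i\}$ has all pairwise inner products at most $\eta-\kappa$. Then*
$$e+1\le4E\Big(\frac8\eta\log_2(2W)\Big)^n.$$

*Proof.* We first show that the distances from any $t_k$ to earlier times occupy at most $n$ separated scales. Suppose that $j_0<\dots<j_n<j_{n+1}=k$ and that the numbers $\ell_a=t_k-t_{j_a}$ satisfy
$$\ell_n\ge2E,\qquad\ell_{a+1}\le\eta\ell_a/2\quad(0\le a\le n).\tag{12}$$
For $a\le n$, let $\bar w_a$ be the mean of the $w_i$ with $j_a\le i<j_{a+1}$, weighted by $\lambda_i$. Its total weight is $\ell_a-\ell_{a+1}\ge\ell_a/2\ge E$. Put $\bar w_{n+1}=w_k$.

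For $j_{a+1}\le i\le k$, apply (11) to the pair $(j_a,i)$ and bound the terms from index $j_{a+1}$ onward by Cauchy–Schwarz. This gives
$$(\ell_a-\ell_{a+1})\langle w_i,\bar w_a\rangle\le-\kappa(\ell_a-\ell_{a+1})+\ell_{a+1}\le(\eta-\kappa)(\ell_a-\ell_{a+1}).$$
Each $\bar w_{a'}$ with $a'>a$ is a convex combination of such $w_i$. Thus $\bar w_0,\dots,\bar w_{n+1}$ contradict the hypothesis, and (12) is impossible.

Next we encode each index $k$ by a set of integers. Put $i_0=0$. While $i_a<k$, define
$$l_a=\lfloor\log_2(t_k-t_{i_a})\rfloor,\qquad i_{a+1}=\min\{i:t_i\ge t_{i_a}+2^{l_a}\}.$$
Then $i_a<i_{a+1}\le k$ and $t_k-t_{i_{a+1}}<2^{l_a}$. So the $l_a$ strictly decrease, and the procedure ends at $k$. The set $D(k)=\{l_0,l_1,\dots\}$ determines every $i_a$ in turn, and hence determines $k$. It is contained in $\{0,\dots,H-1\}$, where $H=\lfloor\log_2W\rfloor+1$.

Put $l_*=\lceil\log_2(2E)\rceil$ and $b=\lceil\log_2(4/\eta)\rceil$. If $D(k)$ had $n+1$ elements that are at least $l_*$ and pairwise at least $b$ apart, the corresponding indices $i_a$ would satisfy (12). Covering greedily from the left, we conclude that its elements $l\ge l_*$ lie in at most $n$ intervals of $b$ consecutive integers. There are therefore at most $2^{l_*}(H2^b)^n\le4E(8H/\eta)^n$ possible sets $D(k)$. ∎

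We apply this to a stretch of iterations whose directions stay near a convex set away from the origin.

**Proposition 6.** *Assume the hypotheses of Proposition 4. Let $b\le e$ and $1\le W\le\eta\rho/L$. Suppose that $t_e-t_b<W$ and $\bar\lambda_k\ge W$ for $b\le k<e$. Let $P\subset\mathbb B(0,1)$ be compact and convex, with*
$$\operatorname{dist}(0,P)\ge\gamma,\qquad\operatorname{dist}(p^k,P)\le\eta\quad(b\le k\le e).$$
*Then*
$$e-b+1\le\frac{4J}\eta\Big(\frac8\eta\log_2(2W)\Big)^{\min\{r,\dim P\}}.$$

*Proof.* Fix $b\le j<k\le e$, and consider the iterations $j\le i<k$. None reaches its cap. By (7), a boosted one lowers $\phi$ by at most $\sigma\lambda_i/\rho$. An unboosted one lowers it by at most $1/\rho$.

A boosted iteration $i$ is immediately preceded by $c_i-1\le\lambda_i/K\le\eta\lambda_i$ unboosted ones. At most $c_k-1\le J-1$ unboosted iterations are not counted in this way. Adding the passage from $x^k$ to $y^k$, we obtain
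$$\rho\big(\phi(x^j)-\phi(y^k)\big)\le(\sigma+\eta)(t_k-t_j)+J.$$
Now use (9) at $z=x^j$, together with $\rho(x^j-y^k)=\sum_{i=j}^{k-1}\lambda_ip^i+p^k$. If $t_k-t_j\ge E:=J/\eta$, it yields
$$\Big\langle p^k,\sum_{i=j}^{k-1}\lambda_ip^i\Big\rangle\le(\sigma+\eta)(t_k-t_j)+J+\frac{L}{2\rho}(t_k-t_j)^2\le(\sigma+3\eta)(t_k-t_j).$$

Let $v$ be the unit vector pointing to the element of least norm in $P$. Then $\langle s,v\rangle\ge\gamma$ on $P$. Choose $s^i\in P$ within $\eta$ of $p^i$, and let $w_i$ be its projection onto $v^\perp$. We have
$$\|w_i\|^2\le1-\gamma^2,\qquad\langle w_k,w_i\rangle\le\langle p^k,p^i\rangle+2\eta-\gamma^2.$$
Thus (11) holds with $\kappa=\gamma^2-\sigma-5\eta$.

The projection of $P$ contains $0$, so it spans a space of dimension at most $\min\{m-1,\dim P\}$. By Proposition 1 and (8), a list in $\operatorname{co}\{w_i\}$ with pairwise inner products at most $\eta-\kappa$ has at most $\min\{r,\dim P\}+1$ members. Proposition 5 completes the proof. ∎

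We can now state the main result.

**Theorem 7.** *Let $\bar\lambda_k\ge\delta\rho$ for all $k$, and put $T=\min\{\delta/2,\eta/L\}$. Every run of Algorithm 1 has the following properties.*

1. *For all $\rho$ above a threshold depending only on $L,\delta,\varepsilon$ and the parameters of Section 3.1,*
$$N\le\Big(1+\frac{\Delta}{\sigma_0\gamma^2T}\Big)\frac{4J}{\eta}\Big(\frac8\eta\log_2(2T\rho)\Big)^r.$$
2. *If $X=\{x:\phi(x)\le\phi(x^0)\}$ is bounded and $\dim\partial g(x)\le n$ on $X$, then $N=O(\log^n\rho)$, with constants that also depend on $\phi$ and $x^0$. In particular, $N=O(1)$ if $X$ is bounded and $g$ is differentiable.*

*Proof.* Take $\rho$ so large that
$$\rho\ge2LJ/\zeta,\qquad\delta\rho\ge J,\qquad T\rho\ge1,\qquad L/\rho\le\min\{\eta/2,\varepsilon-\gamma\}.$$
For $k<N$ we have $y^k\in\mathbb B(x^k,\delta)$, so Proposition 2 gives $\|p^k\|\ge\gamma$. Put $W=T\rho$ and group these indices by the value of $\lfloor t_k/W\rfloor$. By (10), there are at most $1+\Delta/(\sigma_0\gamma^2T)$ groups.

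In a group $b\le k\le e$, all the $y^k$ lie in $\mathbb B(x^b,2T)\subset\mathbb B(x^b,\delta)$. Proposition 6 therefore applies with $P=\partial_\delta\phi(x^b)$. This proves the first assertion.

For the second, each $x\in X$ is the center of an open ball $U_x$ of radius at most $\delta$ on which $\partial\phi\subset\partial\phi(x)+\mathbb B(0,\eta/2)$. By compactness, we may decrease $T$, independently of $\rho$, so that every ball $\mathbb B(z,2T)$ with $z\in X$ lies in some $U_x$. Repeat the argument with $P=\partial\phi(x)$, where $\mathbb B(x^b,2T)\subset U_x$. This set lies in $\partial_\delta\phi(x^b)$ and has dimension at most $n$. ∎

To show that the exponent is exact, we construct a run backwards. In reverse time, the affine pieces of a polyhedral function can be visited in an order of our choosing.

**Theorem 8.** *Let $\Delta\ge2\delta$ and $\bar\lambda_k\ge\delta\rho$, and let $n$ be an integer with $1\le n\le m-1$ and $n<Q$. There is a convex polyhedral function $\phi$, independent of $\rho$, with the following property. For every large $\rho$, some starting point satisfying Assumption 2 gives a run of Algorithm 1 with $h=0$ and*
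$$N=\Omega(\log^n\rho).$$
*If $\sigma_0=\sigma$, every run from that point satisfies this bound. In particular, the worst case in Theorem 7(1) is $\Theta(\log^r\rho)$ whenever $Q$ is not an integer or $Q>m-1$.*

*Proof.* The inequality $n<Q$ is equivalent to $(1+n\sigma)/(n+1)>\varepsilon^2$. Choose $\mu\in\,]0,\sigma[$ so close to $\sigma$ that
$$\frac{1+n\mu}{n+1}>\varepsilon^2,\qquad\omega:=\frac{\sigma-\mu}{1-\sigma}\le\frac1{2n}.$$
Take unit vectors $a_0,\dots,a_n\in\mathbb R^m$ with pairwise inner products $\mu$. They are linearly independent. Their mean is the point of least norm in their convex hull, and its norm exceeds $\varepsilon$. Define
$$\psi(x)=\max_i\langle a_i,x\rangle,\qquad\phi=\max\{\psi,-3\delta/2\},\qquad u_i(x)=\psi(x)-\langle a_i,x\rangle.$$
No point with $\psi\ge0$ is $(\delta,\varepsilon)$-critical.

A *move at $i$* replaces $x$ by $x'=x+\tau a_i$, where $\tau=u_i(x)/(1-\sigma)$. Direct computation gives
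$$\psi(x')=\psi(x)+\sigma\tau,\qquad u_i(x')=0,\qquad u_l(x')=u_l(x)+\omega u_i(x)\quad(l\ne i).\tag{13}$$
Call the move *legal* if $u_i(x)\ge\chi:=K/(\omega\rho)$.

Begin at a point with $\psi=0$, $u_n=A:=(1-\sigma)\delta/4$ and $u_i=0$ for $i<n$. A move at $i$ lowers $\sum_lu_l$ by at least $u_i/2$. Hence the values of $\tau$ in any sequence of moves sum to at most $\delta/2$. All points reached satisfy $0\le\psi\le\delta/2$, so their objective gap is at most $2\delta$.

We check that Algorithm 1, at $x'$ with counter $1$, can reverse a legal move. By (13), $u_l(x')\ge K/\rho$ for $l\ne i$. Thus only piece $i$ is active at $x'-a_i/\rho$, and this point solves (2). The step $\lambda=\rho\tau$ lies in $[K,\delta\rho/2]$, leads to $x$, and has $\theta(\lambda)=\sigma$.

By convexity $\theta$ is nonincreasing, so $\theta(K)\ge\sigma_0$. Since also $\sigma_0K\ge1$, both (6) and (7) hold. Moreover, the function $\lambda'\mapsto\lambda'(\theta(\lambda')-\sigma)$ is concave, tends to $0$ at $0$, and is positive at $1$. Its only positive zero is therefore $\lambda$, and it is negative afterwards. So the step is forced when $\sigma_0=\sigma$.

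It remains to find a long sequence of legal moves. We claim the following for integers $0\le i\le n$ and $s\ge0$: if $u_i\ge\chi\omega^{-2s}$, there is a legal sequence of at least $\binom si$ moves that starts at $i$ and uses only indices at most $i$.

For $i=0$ or $s=0$, one move suffices. Otherwise, move at $i$, after which $u_{i-1}\ge\chi\omega^{-2s+1}$. Apply the claim for $(i-1,s-1)$. Its first move makes $u_i\ge\chi\omega^{-2s+2}$, and its other moves do not decrease $u_i$. Then apply the claim for $(i,s-1)$. The total is at least $\binom{s-1}{i-1}+\binom{s-1}{i}=\binom si$, which proves the claim by induction on $s$.

Take $i=n$ and the largest $s$ with $\chi\omega^{-2s}\le A$. Then $s=\Theta(\log\rho)$, and reversing the moves gives $N\ge\binom sn=\Omega(\log^n\rho)$. The last assertion follows with $n=r$; the case $r=0$ is trivial. ∎

Some dependence on $\rho$ remains even for a rule that knows $\phi$ completely. The proof adapts the classical polynomial argument for lower bounds on quadratics [17].

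**Theorem 9.** *Let $\varepsilon<1/\sqrt5$ and $\Delta\ge2\delta$. For large $\rho$, put $n=\lfloor\frac15\ln\rho\rfloor$. There is a convex problem in $\mathbb R^{n+2}$ satisfying Assumptions 1 and 2 on which $N>n$ for every choice of steps $\lambda_k\ge0$ with $\phi(x^k+\lambda_kd^k)\le\phi(x^k)$.*

*Proof.* Put $\mu_i=1+i/n$ for $0\le i\le n$, take $h=0$, and let
$$f(w)=\Big(\frac25\sum_{i=0}^n\mu_iw_i^2\Big)^{1/2},\qquad\phi(u,w)=\max\Big\{f(w)-\frac u{\sqrt5},\,-\frac{3\delta}2\Big\}.$$
For $w\ne0$ we have $\frac25\le\|\nabla f(w)\|^2\le\frac45$, so $\phi$ is $1$-Lipschitz. Start from $u^0=0$ and $w_i^0=4\cdot22^n/\rho$. We show by induction that, for $k\le n$,
$$2/\rho\le f(w^k)\le3^kf(w^0),\qquad0\le u^k/\sqrt5\le3^kf(w^0).\tag{14}$$
Since $66<e^5$, we have $3^nf(w^0)\to0$ as $\rho\to\infty$. Thus the initial gap is at most $2\delta$, and (14) makes the constant piece inactive on $\mathbb B(x^k,\delta)$. Every subgradient there has first coordinate $-1/\sqrt5$, so (14) implies the theorem.

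The bounds hold for $k=0$. Assume they hold up to some $k<n$, and let $z$ be the $w$-part of $y^k$. Then $f(z)\ge1/\rho$, and (2) gives
$$z_i=\frac{w_i^k}{1+\nu\mu_i},\qquad\nu=\frac2{5\rho f(z)}\le\frac25.$$
With $\tau=\lambda_k/\rho$, the next point is $(u^k+\tau/\sqrt5,\ w^k-\tau\nabla f(z))$. The triangle inequality for the norm $f$ and the descent condition give
$$\tfrac25\tau-f(w^k)\le f(w^{k+1})\le f(w^k)+\tfrac15\tau.$$
Hence $\tau/5\le2f(w^k)$, and the upper bounds in (14) follow.

For the lower bound, note that
$$w_i^{k+1}=\frac{1-(\lambda_k-1)\nu\mu_i}{1+\nu\mu_i}\,w_i^k.$$
Every denominator so far is at most $2$. Thus $|w_i^{k+1}|\ge2^{-n}|q(\mu_i)|w_i^0$ for a polynomial $q$ of degree at most $n$ with $q(0)=1$. Lagrange interpolation at the $\mu_i$ gives
$$1\le\max_i|q(\mu_i)|\sum_{i=0}^n\frac{(2n)^n}{i!\,(n-i)!}\le11^n\max_i|q(\mu_i)|.$$
So some $|w_i^{k+1}|$ is at least $4/\rho$, and $f(w^{k+1})\ge2/\rho$. ∎

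## 5 Application to the Usual Stopping Criterion

The earlier bounds quoted in Section 1 concern the test $\|p^k\|=\rho\|d^k\|\le\varepsilon$. Meeting it may require locating a kink to within $O(1/\rho)$. We achieve this by halving the cap in Algorithm 1. For large $\rho$, put
$$B=\lceil21\eta^{-1}\log_2\rho\rceil,\qquad H=\lfloor\log_2(\rho/B^7)\rfloor,\qquad\varepsilon_i=\sqrt{\varepsilon^2-21i/B}\ \ge\gamma\quad(0\le i\le H).$$

Run phases $i=H,H-1,\dots,0$, using the cap $2^i$ in phase $i$. For $i\ge1$, end the phase after iteration $k$ if
$$\operatorname{co}\{p^j:\ j\le k\text{ belongs to this phase},\ t_k-t_j\le2B\cdot2^i\}\tag{15}$$
contains a vector of norm at most $\varepsilon_i$. Phase $0$ is plain DCA. In any phase, stop the algorithm as soon as $\|p^k\|\le\varepsilon$. The sets (15) only control the cap, and every step is still taken along $d^k$.

**Theorem 10.** *With these caps, Algorithm 1 reaches $\rho\|d^k\|\le\varepsilon$ within $O(\log^{r+7}\rho)$ iterations.*

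*Proof.* We take $\rho$ large throughout. Fix a phase $i<H$, shift the clock so that it starts at $0$, and put
$$\ell=2^i,\qquad S=B\ell,\qquad U=B^3\ell.$$
We claim that the phase ends, or the algorithm stops, at an iteration with $t_k\le U+S$. Suppose not.

For $t_k\le t<t_{k+1}$, define
$$p(t)=p^k,\qquad\xi(t)=\rho x^k-(t-t_k)p^k,\qquad F(t)=\rho\,\phi(\xi(t)/\rho).$$
Both $\xi$ and $F$ are $1$-Lipschitz, and $\rho y^k=\xi(t_k+1)$. We will use only times in $[-5S,U+S]$. After multiplication by $\rho$, the quadratic term in (9) is then at most $2LU^2/\rho\le2L\ell/B\le\ell$. Replacing $\rho y^k$ by a point at distance $a$ changes the other terms by at most $2a$. Hence
$$\langle p(t),\xi(t')-\xi(t)\rangle\le F(t')-F(t)+3\ell\qquad(0\le t,t'\le U+S).\tag{16}$$
We derive incompatible bounds on $D=F(0)-F(U)$.

*Upper bound.* The previous phase ended with a convex combination of vectors $p^j$ of norm at most $\varepsilon_{i+1}$. The corresponding points $\rho y^j$ lie within $4S+2\ell\le5S$ of $\xi(0)$. Put $R(t)=\|\xi(t)-\xi(0)\|$. Averaging (9) with the same weights gives
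$$F(0)-F(t)\le\varepsilon_{i+1}R(t)+10S+\ell.\tag{17}$$
Together with (16) at $t'=0$, this yields $\frac12(R^2)'\le\varepsilon_{i+1}R+11S$ almost everywhere. Wherever $R\ge BS=U/B$, we thus have $R'\le\varepsilon_{i+1}+11/B$. It follows that $R(U)\le(\varepsilon_{i+1}+12/B)U$, and (17) gives
$$D\le(\varepsilon_{i+1}^2+13/B)U=(\varepsilon_i^2-8/B)U.\tag{18}$$

*Lower bound.* If $i=0$, Proposition 2(3) gives $D\ge\varepsilon^2U$, contradicting (18). Let $i\ge1$. For $0\le t\le U$, the vector $(\xi(t)-\xi(t+S))/S$ lies in a set (15) that did not end the phase. Using (16), we obtain
$$\tfrac12\varepsilon_i^2S^2\le\int_0^S\langle p(t+s),\xi(t)-\xi(t+s)\rangle\,ds\le\int_0^S\big(F(t)-F(t+s)\big)ds+3\ell S.$$
Integrate over $t\in[0,U]$ and use
$$\int_0^U\big(F(t)-F(t+s)\big)dt=\int_0^s\big(F(t)-F(U+t)\big)dt\le sD+s^2.$$
The result is $D\ge\varepsilon_i^2U-\frac23S-6U/B\ge(\varepsilon_i^2-7/B)U$. This contradicts (18) and proves the claim.

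It remains to count iterations. In each phase, set aside the last iteration and group the others by $\lfloor t_k/2^i\rfloor$. If $2^i<J$, a group has at most $J$ members. Otherwise Proposition 6 applies with $W=2^i$ and with $P$ the convex hull of the group's vectors $p^k$. Indeed, $\operatorname{dist}(0,P)>\varepsilon_i\ge\gamma$, because the group did not end the phase. So every group has $O(\log^r\rho)$ members.

By (10), phase $H$ has $O(\rho/2^H)=O(B^7)$ groups. By the claim, each of the other $H\le B$ phases has $O(B^3)$ groups. Since $B=O(\log\rho)$, the theorem follows. ∎

## 6 Conclusion

The acceptance tests of IBDCA leave room to reduce the cost of convexification from linear to polylogarithmic in $\rho$, for non-smooth and non-convex objectives. Backtracking, exact line search and the longest admissible step all miss this improvement. For the long-step rule, the exact exponent is determined by how many mutually obtuse directions can coexist.

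These are bounds for large $\rho$ at fixed accuracy. The constant $J$ is very large, and we make no claim about running times at the moderate values of $\rho$ used in the experiments of [1]. Two questions remain open. When $Q\le m-1$ is an integer, Theorems 7 and 8 differ by one logarithmic factor. We also do not know whether another monotone rule can attain the order $\log\rho$ of Theorem 9 in all dimensions.
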